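# A SHORT PROOF, WITH A NECESSARY CORRECTION, OF THE SUPERLINEAR CONVERGENCE THEOREM FOR HERSKOVITS' TWO-STAGE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract :**

We study the superlinear convergence theorem for Herskovits' two-stage variable metric algorithm, near a regular Kuhn-Tucker point satisfying strict complementarity and second order sufficiency. As in the original, the step-length is one, the metrics and their inverses are bounded, and the constraint weights are at or near their limits.

The theorem is false as printed. One expansion of the linear system defining the step proves it under an additional condition: the tangent-normal block of the matrix being approximated must vanish. This condition is also necessary whenever some allowed metric has the exact tangent block.

Without that condition, the same expansion proves the original conclusion once one projection is deleted from the hypothesis. Under the unchanged hypothesis, it gives a two-step superlinear rate for convergent sequences.

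**Résumé :**

On étudie le théorème de convergence superlinéaire de l'algorithme de Herskovits, près d'un point de Kuhn-Tucker régulier vérifiant la complémentarité stricte et la condition suffisante du second ordre. Le pas est unitaire, les métriques et leurs inverses sont bornées, et les poids sont proches de leurs limites. L'énoncé original est faux. Un seul développement limité le démontre lorsque le bloc tangent-normal de la matrice à approcher est nul, ou lorsqu'on supprime une projection dans l'hypothèse.

## 1. INTRODUCTION AND PRELIMINARIES

In ref. [1], Herskovits added variable metric matrices $B$ to his feasible direction method [2] and analysed the resulting iteration for the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m. \tag{1.1}$$

His main result, [1, Theorem 5.1], says that the full step reduces the error by an arbitrarily small factor when $B$ approaches a certain matrix $Y$ on the tangent subspace. The proof rests on six results about the Jacobian of a Lagrangian gradient with variable multipliers, followed by four further lemmas.

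**That theorem cannot be proved as printed, because it is false.** We compute the error of the full step to first order, which shows both the missing term and the conditions under which the conclusion holds. The proof consists of a bound on the step and one Taylor expansion. It differentiates no multiplier, uses no eigenvectors, and requires no parameter to be large. It invokes no result from [1] or from the other references.

The underlying ideas are classical. Dennis and Moré [3] characterized superlinear convergence by the accuracy of $B$ along the step. Boggs, Tolle and Wang [4] obtained the projected form of that condition for equality constraints. The closest earlier argument is Stoer and Tapia's short proof [5] of their result. From this line of work we take the idea of combining the tangent and normal equations into one nonsingular operator. Characterizations for primal-dual interior methods appear in [6, 7].

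Powell [8] showed that projecting on both sides gives a two-step rate in sequential quadratic programming. Byrd [9] and Yuan [10] showed by examples that the one-step rate can then fail. Panier, Tits and Herskovits [11] proved a two-step rate for a later feasible method. What is added here is a direct treatment of the iteration of [1], including its inactive constraints, weights and second stage, and the correction of its theorem.

Section 2 recalls the algorithm and the printed statement. Section 3 contains the expansion, and section 4 deduces the convergence results. Section 5 gives counterexamples, one of which shows that the global convergence theorem of [1] also fails as printed.

### NOTATIONS

Vector norms are Euclidean, and $\|\cdot\|$ is the induced matrix norm. We put

$$L(\lambda,x)=f(x)+\sum_i\lambda_i g_i(x),\qquad A(x)=[\nabla g_1(x),\dots,\nabla g_m(x)],$$

$G(x)=\operatorname{diag}(g_i(x))$, and $e=(1,\dots,1)^T$. A Kuhn-Tucker point $x^*$ with multiplier $\lambda^*$ is fixed, and

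$$I=\{i: g_i(x^*)=0\},\qquad a_i=\nabla g_i(x^*),\qquad H=\nabla^2_{xx}L(\lambda^*,x^*).$$

The normal subspace $\mathcal N$ is spanned by the $a_i$, $i\in I$, and the tangent subspace is $\mathcal T=\mathcal N^\perp$. The orthogonal projections onto them are $N$ and $T$.

## 2. STATEMENT OF THE ALGORITHM

We assume throughout that:

i) $f$ and the $g_i$ are $C^2$ near $x^*$;

ii) the $a_i$, $i\in I$, are linearly independent;

iii) $\lambda_i^*>0$ for $i\in I$;

iv) $H$ is positive definite on $\mathcal T$.

These are the local assumptions of [1], where iii) is implicit in the rule for the weights.

The parameters $(B,r,\rho)$ are called *admissible* if $B$ is symmetric with eigenvalues in $[\beta_1,\beta_2]$, $r\in[\beta_3,\beta_4]^m$, and $\rho\in[0,\rho_0]$. All these bounds are fixed and positive. We write $R=\operatorname{diag}(r)$. The limiting weights, assumed to lie in $[\beta_3,\beta_4]$, are

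$$r_i^*=1/\lambda_i^*\quad (i\in I),\qquad r_i^*=\bar r\quad(i\notin I).$$

The constant $\bar r$ is called $r_m$ in [1].

**The algorithm.** At a strictly feasible point $x$, one iteration has three steps.

**Step 1.** Solve for $(d_0,\lambda_0)$:

$$Bd_0+A(x)\lambda_0=-\nabla f(x),\qquad A(x)^Td_0+RG(x)\lambda_0=0. \tag{2.1}$$

**Step 2.** Solve for $(d,\lambda)$:

$$Bd+A(x)\lambda=-\nabla f(x),\qquad A(x)^Td+RG(x)\lambda=-\rho|d_0|^2e. \tag{2.2}$$

The number $\rho$ never increases. It is reduced only if the inequality $d^T\nabla_xL(\lambda_0,x)\le\alpha\, d_0^T\nabla_xL(\lambda_0,x)$ would otherwise fail, where $\alpha\in(0,1)$ is fixed.

**Step 3.** Put $\gamma_i=\gamma_0$ if $\lambda_i\ge0$, and $\gamma_i=1$ otherwise. Here $\gamma_0\in(0,1)$ tends to zero along the iterations. Let $\tau$ be the largest step allowed by the inequalities $g_i(x+td)\le\gamma_i g_i(x)$. Backtrack to a $t\in(0,\tau]$ satisfying

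$$L(\lambda_0,x+td)\le L(\lambda_0,x)+c\,t\,d^T\nabla_xL(\lambda_0,x), \tag{2.3}$$

with $c\in(0,1)$ fixed, and move to $x+td$.

The local analysis of [1] takes $t=1$ and $r=r^*$, so it concerns $F(x)=x+d$. For a fixed $C>0$, the matrix to be approximated is

$$Y=\nabla^2_{xx}L(\lambda_0,x)+\sum_{i\notin I}\frac{\nabla g_i(x)\nabla g_i(x)^T}{\bar r\,g_i(x)}+C\sum_{i=1}^m\lambda_{0i}\nabla g_i(x)\nabla g_i(x)^T .$$

Its value at $(x^*,\lambda^*)$ is

$$Y^*=H+D+C\sum_{i\in I}\lambda_i^*a_ia_i^T,\qquad D=\sum_{i\notin I}\frac{a_ia_i^T}{\bar r\,g_i(x^*)}. \tag{2.4}$$

Let $\mathcal B$ be the class of admissible $B$ that leave $\mathcal N$ invariant, that is, satisfy $TBN=0$. The printed theorem is the following.

**Statement H** ([1, Theorem 5.1]). *Let $r=r^*$. For each $\varepsilon>0$ there is $\delta>0$ such that, if $x$ is feasible, $|x-x^*|<\delta$, $B\in\mathcal B$, and*

$$|T(Y-B)Td|\le\delta|d|, \tag{2.5}$$

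*then $|F(x)-x^*|\le\varepsilon|x-x^*|$.*

In [1], $x$ is also confined to a level set $f(x)\le a$. When $f(x^*)<a$, this is no restriction near $x^*$.

## 3. SOME RESULTS CONCERNING THE STEP

Write

$$u=x-x^*,\qquad z=F(x)-x^*=u+d,\qquad \mu=\lambda-\lambda^*.$$

The symbol $O(\cdot)$ is uniform over admissible parameters as $x\to x^*$. The symbol $o(\cdot)$ refers to $(x,r)\to(x^*,r^*)$ and is uniform in $B$ and $\rho$.

**Lemma 3.1.** *For $x$ near $x^*$, systems (2.1) and (2.2) have unique solutions, and $d_0$, $\lambda_0-\lambda^*$, $d$, $\mu$ are all $O(|u|)$.*

**Proof :** System (2.2) is equivalent to

$$\begin{pmatrix}B&A(x)\\A(x)^T&RG(x)\end{pmatrix}\begin{pmatrix}d\\ \mu\end{pmatrix}=-\begin{pmatrix}\nabla_xL(\lambda^*,x)\\ RG(x)\lambda^*+\rho|d_0|^2e\end{pmatrix}, \tag{3.1}$$

and (2.1) is the case $\rho=0$.

Let $(p,\nu)$ be in the kernel of this matrix at $x=x^*$. Then $p^TBp=\nu^TRG(x^*)\nu\le0$, so $p=0$. The second row now gives $\nu_i=0$ for $i\notin I$, and the first row with ii) gives $\nu=0$. Since $(B,r)$ ranges over a compact set, the inverse matrix exists and is uniformly bounded for $x$ near $x^*$.

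By the Kuhn-Tucker conditions, $\nabla_xL(\lambda^*,x)$ and $G(x)\lambda^*$ are $O(|u|)$. This proves the bounds for (2.1), and then for (2.2). ∎

**Lemma 3.2.** *The matrix $K=N+TH$ is nonsingular, and*

$$Nz=o(|u|),\qquad Kz=T(Y-B)d+o(|u|). \tag{3.2}$$

**Proof :** If $Kv=0$, then $Nv=0$ and $THv=0$, since these vectors are orthogonal. Thus $v\in\mathcal T$ and $v^THv=0$, and iv) gives $v=0$.

Expand (3.1) at $x^*$. By Lemma 3.1, the terms $\rho|d_0|^2$, $(A(x)-A(x^*))^Td$, $(A(x)-A(x^*))\mu$ and $(G(x)-G(x^*))\mu$ are $O(|u|^2)$. Also $r_i\lambda_i^*\to1$ for $i\in I$, while $\lambda_i^*=0$ and $r_i\to\bar r$ for $i\notin I$. Hence

$$Bd+Hu+\sum_{i=1}^m\mu_ia_i=o(|u|), \tag{3.3}$$

$$a_i^T(d+u)=o(|u|),\qquad i\in I, \tag{3.4}$$

$$a_i^Td+\bar r\,g_i(x^*)\mu_i=o(|u|),\qquad i\notin I. \tag{3.5}$$

Equations (3.4) say that $Nz=o(|u|)$.

Multiply (3.3) by $T$. This removes the terms with $i\in I$, and (3.5) turns the rest of the sum into $-TDd+o(|u|)$. Substituting $u=z-d$, we obtain

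$$THz=T(H+D-B)d+o(|u|).$$

By (2.4), $T(H+D)=TY^*$. By Lemma 3.1, $Y\to Y^*$ uniformly and $d=O(|u|)$, so $Y^*$ may be replaced by $Y$. Adding $Nz=o(|u|)$ gives (3.2). ∎

## 4. SUPERLINEAR CONVERGENCE THEOREM

The first result holds for every admissible $B$, whether or not it leaves $\mathcal N$ invariant.

**Theorem 4.1.** *Assume i)–iv). For each $\varepsilon>0$ there is $\delta>0$ such that the following hold for all admissible parameters, whenever $|x-x^*|<\delta$ and $|r-r^*|<\delta$.*

*a) If $|T(Y-B)d|\le\delta|d|$, then $|F(x)-x^*|\le\varepsilon|x-x^*|$.*

*b) If $|F(x)-x^*|\le\delta|x-x^*|$, then $|T(Y-B)d|\le\varepsilon|d|$.*

*c) If $|T(Y-B)Td|\le\delta|d|$, then*

$$\big|F(x)-x^*+K^{-1}T(Y^*-B)N(x-x^*)\big|\le\varepsilon|x-x^*|. \tag{4.1}$$

**Proof :** By Lemma 3.1, $|d|\le\kappa|u|$ for a fixed $\kappa$.

In case a), (3.2) gives $|z|\le\|K^{-1}\|\kappa\delta|u|+o(|u|)$.

In case b), take $\delta\le1/2$, so that $|u|\le2|d|$. Then (3.2) gives $|T(Y-B)d|\le2\|K\|\delta|d|+o(|d|)$.

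In case c), the relation $Nz=o(|u|)$ gives $d=Td-Nu+o(|u|)$. Substituting in (3.2),

$$Kz+T(Y^*-B)Nu=T(Y-B)Td+o(|u|).$$

So the left side of (4.1) is at most $\|K^{-1}\|\kappa\delta|u|+o(|u|)$.

In each case a small enough $\delta$ gives the assertion. ∎

Part a) is Statement H with the second projection deleted from (2.5), and part b) shows that this hypothesis is the one the conclusion requires. It holds, for instance, when $\|Y-B\|\le\delta$. Part c) keeps the printed hypothesis and displays the term missing from the printed conclusion.

**Theorem 4.2.** *Assume i)–iv). Statement H is true if*

$$TY^*N=0. \tag{4.2}$$

*Conversely, if some $B\in\mathcal B$ satisfies $TBT=TY^*T$, then Statement H is true only if (4.2) holds.*

**Proof :** For $B\in\mathcal B$, the additional term in (4.1) is $K^{-1}TY^*N(x-x^*)$. It vanishes under (4.2), which proves the first assertion.

Suppose now that $TY^*N\ne0$, and take $B\in\mathcal B$ with $TBT=TY^*T$. By ii), the cone $\{v: a_i^Tv<0,\ i\in I\}$ is open and nonempty, so it contains a $v$ with $TY^*Nv\ne0$. The point $x=x^*+sv$ is strictly feasible for small $s>0$. Since $T(Y-B)T=T(Y-Y^*)T\to0$, condition (2.5) holds for any given $\delta$ once $s$ is small. But (4.1) gives

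$$\frac{F(x)-x^*}{s}\longrightarrow-K^{-1}TY^*Nv\ne0,$$

contrary to Statement H. ∎

Condition (4.2) is automatic at an interior solution, where $N=0$, and at a vertex, where $T=0$.

**Corollary 4.1.** *Assume i)–iv). Let $x^{k+1}=x^k+t^kd^k$ be computed with admissible parameters, and suppose that $x^k\ne x^*$, $x^k\to x^*$, $r^k\to r^*$ and $t^k\to1$.*

*a) The convergence is Q-superlinear if and only if $|T(Y^k-B^k)d^k|=o(|d^k|)$.*

*b) If $|T(Y^k-B^k)Td^k|=o(|d^k|)$, then $|x^{k+2}-x^*|=o(|x^k-x^*|)$.*

**Proof :** By Lemma 3.1, $u^{k+1}=z^k+o(|u^k|)=O(|u^k|)$. So a) follows from parts a) and b) of Theorem 4.1.

For b), (3.2) gives $Nu^{k+1}=o(|u^k|)$. Applying (4.1) at $x^{k+1}$,

$$u^{k+2}=O(|Nu^{k+1}|)+o(|u^{k+1}|)=o(|u^k|).\qquad∎$$

The weights in [1] are required to satisfy $r_i^k\lambda_{0i}^k\to1$ for $i\in I$ and $r_i^k\to\bar r$ otherwise. When $x^k\to x^*$, Lemma 3.1 shows that this means $r^k\to r^*$. As in [1], we assume the limiting step-length and do not prove that Step 3 accepts it.

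## 5. EXAMPLES

**Example 5.1 (Statement H is false).** Consider the strictly convex problem

$$\min\ x_2+\tfrac12x_1^2+x_1x_2+x_2^2\quad\text{subject to}\quad -x_2\le0 .$$

Here $x^*=0$, $\lambda^*=r^*=1$, and $\mathcal T$ is the $x_1$-axis. The level sets are compact and i)–iv) hold.

Take for $B$ the identity. It leaves $\mathcal N$ invariant, and $T(Y-B)T=0$ at every $x$. With $r=1$ and $\sigma=x_1+x_2$, systems (2.1) and (2.2) give

$$d_0=\Big(-\sigma,\ -x_2-\frac{\sigma x_2}{1+x_2}\Big),\qquad F(x)=\Big(-x_2,\ \frac{\rho|d_0|^2-\sigma x_2}{1+x_2}\Big).$$

At $x=(0,s)$ with $s>0$, we get $|F(x)-x^*|\ge s=|x-x^*|$. This contradicts Statement H.

The error in [1] is in its Lemma 4.3. Let $J$ be the Jacobian at $x^*$ of $\nabla_xL(\lambda_0(x),x)=-Bd_0$. For $B\in\mathcal B$, equation (4.19) of [1] yields $NJ=NB$, whereas that lemma asserts $JN=BN$. In the present example $J=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, so the first identity holds and the second does not.

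The one-step rate also fails along an entire sequence of unit steps. Take $\rho=2$. Step 2 does not reduce it near $x^*$, because $d=d_0+O(|d_0|^2)$. Then

$$F(x)=\big(-x_2,\ 2\sigma^2-\sigma x_2+2x_2^2+O(|x|^3)\big),$$

so $F(x)$ is strictly feasible for small $x\ne0$. If $x=s(w-1,1)$ with $|w|\le1/4$ and $s>0$ small, two substitutions give

$$F(F(x))=s'(w'-1,1),\qquad s'=2s^2+O(s^3),\qquad w'=\tfrac12w-w^2+O(s).$$

Thus $|w'|\le3/16+O(s)\le1/4$ and $0<s'\le s/2$. The sequence $x^{k+1}=F(x^k)$ started at such a point converges to $x^*$. Yet at every even $k$ we have $|x^{k+1}|\ge x_2^k\ge|x^k|/2$. Hence the two-step rate in Corollary 4.1 b) cannot be replaced by a one-step rate.

**Example 5.2 (convergence must be assumed).** Theorem 3.1 of [1] asserts that every accumulation point of the algorithm is a Kuhn-Tucker point. It cannot supply the convergence assumed in Corollary 4.1, because the algorithm can cycle.

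Let $\varphi=-2-\cos\theta$, where $\theta$ is a polynomial with $\theta(-1)=0$, $\theta(1)=\pi/2$ and $\theta'(1)=-2$. Then $-3\le\varphi\le-1$, and

$$\varphi(1)=\varphi'(1)=-2,\qquad\varphi(-1)=-3,\qquad\varphi'(-1)=0 .$$

In one variable, put

$$f(x)=5x^2,\qquad g_1(x)=x^2-3,\qquad g_2(x)=\varphi(x),\qquad g_3(x)=\varphi(-x).$$

The feasible set is compact and all its points are regular. The only Kuhn-Tucker point is $0$, where i)–iv) hold.

Choose $B=1$, $r=e$, $0<\rho<1$, $c<1/2$, and $\gamma_0\le1/3$ at every iteration. At $x=1$, Steps 1 and 2 give

$$d=d_0=-2,\qquad\lambda_0=(-2,2,0),\qquad\lambda=(-2+2\rho,\ 2+2\rho,\ 4\rho/3).$$

Since $\lambda_1<0$, the first constraint allows exactly the steps $t\in[0,1]$. The other two impose no bound, because $g_i\le-1\le\gamma_0g_i(1)$ for $i=2,3$. So $\tau=1$. The step $t=1$ satisfies (2.3), since

$$L(\lambda_0,-1)-L(\lambda_0,1)=-2\le-4c .$$

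The next iterate is $-1$, and by symmetry $x^k=(-1)^k$. Neither accumulation point is stationary. The cycle is possible because the function decreased in (2.3) changes with $\lambda_0$. This example concerns the line search of [1], and we make no claim about the algorithms of [2] or [11].
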